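# Linear conditional expectations for count variables with given margins

Claude

*Autonomous unpublished manuscript*

**Abstract**: Lu and Sun (2025) showed that common conditional models for counts have few solutions, and proposed to specify only linear conditional expectations. We determine which margins the bivariate version of this specification allows. For two non-degenerate count distributions with finite means, we give a necessary and sufficient condition for the existence of a joint distribution under which both conditional expectations are linear with positive slopes. When the variances are finite, the condition says that the tails of the two zero-bias transforms are comparable up to dilation. We also give explicit inequalities that determine the attainable slopes up to a factor proportional to a dispersion index of the margins, and show that a loss of this order is unavoidable for these inequalities. Applying Strassen's theorem in both directions is not enough. There are light-tailed margins for which either conditional expectation can be linear with correlation arbitrarily close to one, while both can be linear only at correlation zero.

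## 1 Introduction

This paper is about the margins of the solutions to the linear conditional expectation model
$$\mathbb E[X\mid Y]=cY+d,\qquad \mathbb E[Y\mid X]=aX+b, \tag{1}$$
where $X$ and $Y$ take values in $\mathbb N_0=\{0,1,2,\dots\}$. Lu and Sun (2025) recommend this model after showing that the compound autoregressive and random coefficient specifications are very rigid. They support its flexibility with several families of solutions. In each family the two margins are of the same type: Poisson, negative binomial (NB) with a common parameter, beta-NB, or bounded. We ask how far this list can be extended. Which pairs of margins can occur in (1), and how strongly can they be correlated?

For a single conditional expectation the answer is classical. It is given by the convex order [see Strassen (1965), and Vitale and Pipkin (1976) and Vitale (1979) for the formulation in terms of regression functions]. For two conditional expectations, the results known to us are constructions for particular margins:

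- Equal margins can be handled by mixing $Y=X$ with independence [see e.g. Koike et al. (2024) for this Fréchet model].
- Bounded margins can be handled by the distributions of Sarmanov (1966).
- Some classical families can be handled by the orthogonal expansions of Lancaster (1958). See also Ruymgaart (1972) for normal margins.

We are not aware of an earlier criterion for general margins. For non-degenerate count margins with finite means, we obtain the following results.

*i)* Strassen's inequalities, together with one further family of inequalities, determine the positive slopes $(a,c)$ up to a factor. They are necessary, and they become sufficient once the slopes are multiplied by $\delta/105$, where $\delta$ is the dispersion index defined in (6). This factor cannot be replaced by anything larger than $96\delta$.

*ii)* Positive slopes with $a/c=\theta$ are possible if and only if the functions $\theta\,\mathrm{Cov}(X,\min(X,t))$ and $\mathrm{Cov}(Y,\min(Y,t))$ bound each other for large $t$, after a dilation of $t$. This describes all the pairs of margins of the positively dependent solutions to (1).

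*iii)* For every $\varepsilon\in(0,1)$, there are margins with support $\mathbb N_0$, equal means, equal variances and sub-Gaussian tails, such that each equation in (1) can be solved separately with correlation $1-\varepsilon$, while the two together force $a=c=0$. Among unbounded margins with finite variance, we identify exactly those for which this can happen.

Section 2 derives the necessary inequalities. Sections 3 and 4 treat the slopes and the margins, respectively. Section 5 contains examples and counter-examples, and Section 6 is a short conclusion. The longer proofs are in the Appendix.

## 2 Preliminaries: necessary conditions on the slopes

A *margin* is a non-degenerate pmf on $\mathbb N_0$ with finite mean. We fix margins $p$ and $q$ for $X$ and $Y$, with means $m_X$ and $m_Y$. A shift of either variable changes only the intercepts in (1), so we assume that $p(0),q(0)>0$.

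Put $\xi=X-m_X$ and $\eta=Y-m_Y$. Then (1) reads $\mathbb E[\eta\mid X]=a\xi$ and $\mathbb E[\xi\mid Y]=c\eta$. We call $(a,c)$ *attainable* if some joint distribution with margins $p,q$ satisfies these equations.

**Remark 1.** Only the case $a,c>0$ needs study.

- If $a=0$, then $\mathbb E[XY]=m_Xm_Y<\infty$. Hence $\mathbb E[c\eta^2]=\mathbb E[\xi\eta]=0$, and $c=0$.
- If $a<0$, then $aX+b\ge0$ forces $X$ to be bounded. Hence $\mathbb E[c\eta^2]=a\mathbb V[X]<0$, so $c<0$ and $Y$ is bounded too.
- If both margins are bounded, Sarmanov's pmf $p(x)q(y)[1+\omega(x-m_X)(y-m_Y)]$, with $|\omega|$ small, gives slopes of either sign.

Write $s\wedge t=\min(s,t)$ and define, for $t\in\mathbb R$,
$$L_X(t)=\mathbb E[(\xi-t)_+],\qquad K_X(t)=\mathbb E[\xi\,(\xi\wedge t)]=\int_{-\infty}^t h_X(s)\,ds, \tag{2}$$
where $h_X(s)=\mathbb E[\xi\mathbf 1_{\xi>s}]$. The function $h_X$ is non-negative, vanishes below $-m_X$, and is non-increasing on $[0,\infty)$. Thus $K_X$ is finite and increases from $0$ to $\mathbb V[X]\in(0,\infty]$. We use the same notation for $Y$.

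**Theorem 1** (Strassen, 1965). *Two integrable real random variables $Z,W$ with equal means can be coupled so that $\mathbb E[W\mid Z]=Z$ if and only if $\mathbb E[(Z-t)_+]\le\mathbb E[(W-t)_+]$ for all $t$.*

Hence, for $a,c>0$, the two equations in (1) can be solved by two possibly different joint distributions if and only if
$$aL_X(t/a)\le L_Y(t),\qquad cL_Y(t/c)\le L_X(t),\qquad \forall t\in\mathbb R. \tag{3}$$
A common solution requires more.

**Lemma 1.** *If $a,c>0$ and $(a,c)$ is attainable, then (3) holds and, for all $t\in\mathbb R$,*
$$\begin{aligned} cK_Y(t)-aK_X(t/a)&\le m_X\,[L_Y(t)-aL_X(t/a)],\\ aK_X(t)-cK_Y(t/c)&\le m_Y\,[L_X(t)-cL_Y(t/c)].\end{aligned} \tag{4}$$

*Proof.* Let $\mu\ge m_X$, so that $\mu+\xi\ge0$. The variable $\eta\wedge t$ is bounded. Conditioning first on $Y$, and then on $X$ with Jensen's inequality, gives
$$\mathbb E[(\mu+c\eta)(\eta\wedge t)]=\mathbb E[(\mu+\xi)(\eta\wedge t)]\le \mathbb E[(\mu+\xi)((a\xi)\wedge t)].$$
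Since $\mathbb E[\eta\wedge t]=-L_Y(t)$, the inequality between the outer terms is
$$cK_Y(t)-aK_X(t/a)\le\mu\,[L_Y(t)-aL_X(t/a)]. \tag{5}$$
Take $\mu=m_X$ for (4), and let $\mu\to\infty$ for (3). The other two inequalities follow by symmetry. ∎

Conversely, (3) and (4) imply (5) for every $\mu\ge m_X$.

The next lemma helps to check these conditions. Put $\ell_X(t)=L_X(t)-(-t)_+$. This equals $L_X(t)$ for $t\ge0$ and $\mathbb E[(t-\xi)_+]$ for $t\le0$, so it decreases as $t$ moves away from zero.

**Lemma 2.** *Let $a,c>0$ with $2cm_Y\le m_X$. Suppose that*

*i) $2a\,\ell_X(t/a)\le\ell_Y(t)$ for all $t$;*

*ii) $cK_Y(t)-aK_X(t/a)\le m_XL_Y(t)/2$ for all $t>0$.*

*Then the first inequality in (3) and the first inequality in (4) hold. Moreover, i) holds for $t\le0$ whenever $2am_X\le q(0)m_Y$.*

*Proof.* By *i)*,
$$L_Y(t)-aL_X(t/a)=\ell_Y(t)-a\ell_X(t/a)\ge\ell_Y(t)/2.$$
This gives (3), and with *ii)* it gives (4) for $t>0$. For $t\le0$, inequality (4) follows from $K_X\ge0$ and $K_Y(t)=-\mathbb E[\eta(t-\eta)_+]\le m_Y\ell_Y(t)$. Finally, if $t\le0$ and $2am_X\le q(0)m_Y$, then
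$$2a\,\ell_X(t/a)\le2(t+am_X)_+\le q(0)(t+m_Y)_+\le\ell_Y(t).\qquad ∎$$

## 3 Characterization of the attainable slopes up to a factor

### 3.1 Sufficiency of the inequalities

Define the Pietra indices of the margins, and their minimum:
$$\delta_X=\frac{\mathbb E|X-m_X|}{2m_X},\qquad \delta_Y=\frac{\mathbb E|Y-m_Y|}{2m_Y},\qquad \delta=\delta_X\wedge\delta_Y. \tag{6}$$
Since $m_X\delta_X=L_X(0)=\mathbb E[(m_X-X)_+]$, we have $p(0)\le\delta_X\le\mathbb P(X\le m_X)<1$.

**Theorem 2.** *Suppose that $a,c>0$ satisfy (3) and (4). Then, for every $0<\lambda\le\delta/105$, the pair $(\lambda a,\lambda c)$ is attained by a joint pmf that is positive wherever $p(x)q(y)>0$.*

*Proof.* See Appendix A.2. ∎

The proof is an explicit construction. We weight the unknown pmf by a product of affine functions of $x$ and $y$, a two-sided version of the change of numeraire in martingale transport (Campi et al., 2017). After this weighting, the regression constraints become constraints on margins. The original marginal constraints become constraints on conditional means of reciprocals. We first meet these as upper bounds, within a constant, and then correct the error. The following lemma provides the upper bounds in both directions at once.

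**Lemma 3.** *Let $0<\Lambda\le\infty$, and let $u:(0,\Lambda)\to(0,1]$ be non-increasing and integrable. There is a symmetric kernel $G_u\ge0$ on $(0,\Lambda)^2$, with $\int_0^\Lambda G_u(z,z')\,dz'=1$ for all $z$, such that for every measurable $w\ge0$,*
$$\int_z^\Lambda w\le\int_z^\Lambda u\quad\forall z\qquad\Longrightarrow\qquad\int_0^\Lambda G_u(z,z')w(z')\,dz'\le4u(z)\quad\forall z.$$

*Proof.* See Appendix A.1. ∎

Averaging one function into another under such integral inequalities is the subject of classical majorization theory (Ryff, 1965), where the operator depends on both functions. Here, at the price of the factor 4, one symmetric kernel serves for every $w$.

When the variances are finite, a solution with correlation $\rho$ has $a=\rho\sigma_Y/\sigma_X$ and $c=\rho\sigma_X/\sigma_Y$, where $\sigma_X,\sigma_Y$ are the standard deviations. Lemma 1 and Theorem 2 therefore give the following bounds.

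**Corollary 1.** *Suppose that both variances are finite. Let $\rho_{\max}$ be the supremum of the correlations of the solutions to (1) with margins $p,q$. Let $\bar\rho$ be the supremum of the $\rho>0$ whose slopes satisfy (3) and (4), with $\bar\rho=0$ if there are none. Then*
$$\frac{\delta}{105}\,\bar\rho\le\rho_{\max}\le\bar\rho.$$

Thus $\rho_{\max}$ is known up to a uniform constant over any class of such margins whose probabilities of zero are bounded below. The upper bound can be an equality. For Poisson margins with $m_X\le m_Y$, condition (3) forces $d\ge0$, that is, $\rho\le\sqrt{m_X/m_Y}$. This value is reached when $Y-X$ is Poisson and independent of $X$.

### 3.2 Optimality of the order $\delta$

The loss in Theorem 2 has the right order.

**Theorem 3.** *For every integer $M\ge2$, there are bounded margins with $1/(8M)\le\delta\le1/(4M)$ such that $a=c=1/4$ satisfy (3) and (4), while $(\lambda a,\lambda c)$ is not attainable for any $\lambda>96\delta$.*

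*Proof.* Let $X=M+\xi$ and $Y=M+\eta$, where $\xi,\eta$ are symmetric on $\{0,\pm1,\pm M\}$ and
$$\mathbb P(\xi=1)=\tfrac14,\quad\mathbb P(\xi=M)=\tfrac1{8M^2},\qquad\mathbb P(\eta=1)=\tfrac18,\quad\mathbb P(\eta=M)=\tfrac1{4M^2}.$$
Both variances equal $3/4$, and $\delta=(\frac18+\frac1{4M})/M$. Also $q\ge p/2$ and $p\ge q/2$.

We apply Lemma 2 with $a=c=1/4$. Condition *i)* holds because $\ell_Y(t)\ge\ell_X(t)/2\ge\ell_X(4t)/2$. Condition *ii)* holds because, for $t>0$,
$$\tfrac14[K_Y(t)-K_X(4t)]\le\tfrac14\mathbb E[\xi(\xi-4t)_+]\le\tfrac M4L_X(4t)\le\tfrac M2L_Y(t).$$
The same argument applies with the margins exchanged, so (3) and (4) hold.

Now consider a solution with both slopes equal to $\lambda/4$. Let $A=\{|\xi|=M\}$ and $B=\{|\eta|=M\}$. Conditioning on $Y$ and on $X$, respectively, gives $\mathbb E[\xi\eta\mathbf 1_B]=\lambda/8$ and $\mathbb E[\xi\eta\mathbf 1_A]=\lambda/16$. When exactly one of $A,B$ occurs, $|\xi\eta|\le M$. Hence
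$$\frac{\lambda}{16}\le M[\mathbb P(A)+\mathbb P(B)]=\frac3{4M},$$
and so $\lambda\le12/M\le96\delta$. ∎

## 4 Characterization of the margins

### 4.1 The bivariate case

We call two margins *linked* if some pair of positive slopes is attainable. The factor in Theorem 2 does not affect this property, so it can be characterized exactly.

**Theorem 4.** *Let $p,q$ be margins and let $\theta>0$. Some pair $a,c>0$ with $a/c=\theta$ is attainable if and only if there is a constant $C\ge1$ such that*
$$\theta K_X(t/C)\le K_Y(t)\le\theta K_X(Ct)\qquad\text{for all large }t. \tag{7}$$
*In that case, every sufficiently small positive pair with this ratio is attained by a joint pmf that is positive wherever $p(x)q(y)>0$.*

*Proof.* See Appendix A.3. ∎

In particular, being linked is an equivalence relation.

For non-increasing functions $F,G\ge0$, write $F\simeq G$ if $F(Ct)\le G(t)\le F(t/C)$ for some $C\ge1$ and all large $t$. Put
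$$H_X(t)=\mathbb E[\xi(\xi-t)_+]=\mathbb V[X]-K_X(t).$$
When the variance is finite, $H_X/\mathbb V[X]$ is the survival function of the zero-bias transform of $\xi$. This is the distribution with density $h_X/\mathbb V[X]$, introduced by Goldstein and Reinert (1997) in connection with Stein's method. Letting $t\to\infty$ in (7) gives $\mathbb V[Y]=\theta\mathbb V[X]$, and Theorem 4 takes the following form.

**Corollary 2.** *Suppose that $\mathbb V[X]<\infty$. Then $p$ and $q$ are linked if and only if $\mathbb V[Y]<\infty$ and $H_X/\mathbb V[X]\simeq H_Y/\mathbb V[Y]$.*

The relation $\simeq$ allows a constant in the argument, but none in front of the function. This restriction produces the counter-examples of Section 5.2.

### 4.2 The higher-dimensional case

In any dimension, the criterion restricts which components can interact.

**Corollary 3.** *Let $(X_1,\dots,X_n)$ be a count vector with finite, non-singular covariance matrix $\Sigma$, such that*
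$$\mathbb E[X_i\mid X_j,\ j\ne i]=a_{ii}+\sum_{j\ne i}a_{ij}X_j,\qquad i=1,\dots,n.$$
*If the margins of $X_i$ and $X_j$ are not linked, then $\Sigma_{ij}=0$ and $a_{ij}=0$.*

*Proof.* Theorem 9 of Lu and Sun (2025) states that, under these assumptions, every subvector has linear conditional expectations. Positively correlated components therefore have linked margins. Negatively correlated components are both bounded, so their margins are also linked, by Remark 1. Hence $\Sigma$ and $\Sigma^{-1}$ are block diagonal with respect to the equivalence classes. Finally, the $a_{ij}$ with $j\ne i$ are the least squares coefficients $-(\Sigma^{-1})_{ij}/(\Sigma^{-1})_{ii}$. ∎

## 5 Classes of linked margins

We say that a non-increasing function $F\ge0$ *halves* if $F(Dt)\le F(t)/2$ for some $D>1$ and all large $t$. For positive functions this is the property of positive decrease (Bingham et al., 1987).

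**Lemma 4.** *Let $F,G\ge0$ be non-increasing. If $F$ halves and $C^{-1}F(Ct)\le G(t)\le CF(t/C)$ for some $C\ge1$ and all large $t$, then $F\simeq G$ and $G$ halves.*

*Proof.* Take $n$ with $2^n\ge C$, and put $C'=CD^n$. Then $F(C't)\le G(t)\le F(t/C')$ for large $t$. It follows that $G(C'^2Dt)\le F(C'Dt)\le G(t)/2$. ∎

### 5.1 Some examples

For the usual count distributions, the criterion becomes a comparison of ordinary tails. Put $\bar F(t)=\mathbb P(\xi>t)$ and $\bar G(t)=\mathbb P(\eta>t)$.

**Theorem 5.** *Suppose that $\bar F(Dt)\le\bar F(t)/(2D^2)$ for some $D>1$ and all large $t$. Then a margin $q$ is linked with $p$ if and only if $\bar F\simeq\bar G$.*

*Proof.* See Appendix A.4. ∎

The "only if" part uses only Strassen's condition. The "if" part rests on Theorem 2.

**Example 1** (Standard families). Write $f\asymp g$ if $f/g$ eventually lies between two positive constants. Theorem 5 gives the following classes.

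| Margin of $X$ | The margin of $Y$ is linked with it exactly when |
|---|---|
| bounded | $Y$ is bounded |
| Poisson | $-\log\mathbb P(Y>t)\asymp t\log t$ |
| NB | $-\log\mathbb P(Y>t)\asymp t$ |
| $\mathbb P(X>t)\asymp t^{-\gamma}$, with $\gamma>2$ | $\mathbb P(Y>t)\asymp t^{-\gamma}$ |

Thus any Poisson margin is linked with any zero-inflated Poisson margin, and any NB margin is linked with any finite mixture of NB margins. A Poisson margin and an NB margin force $a=c=0$.

**Example 2** (From NB to Poisson). Let $X$ be NB with mean 1 and number of successes parameter $r\ge1$, and let $Y$ be geometric with mean 1. For $r>1$ these margins share neither NB parameter, so they lie outside the parametric families of Lu and Sun (2025). Appendix A.5 shows that, for an absolute constant $c_0>0$,
$$\frac{c_0}{\log(r+1)}\le\rho_{\max}\le\frac{\sqrt2\,\log2}{\log(r+1)}.$$
As $X$ approaches the Poisson distribution, the attainable correlation vanishes, but only logarithmically.

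**Example 3** (Infinite variance). Suppose that both tails are $\asymp t^{-\gamma}$, with $1<\gamma<2$. Then $K_X(t)\asymp K_Y(t)\asymp t^{2-\gamma}$, so (7) holds for every $\theta>0$. Every ratio $a/c$ is possible, even when $p=q$. That linear regressions can lose their symmetry without second moments was studied by Kingman (1985).

### 5.2 Some counter-examples

One might expect (1) to have a correlated solution whenever each of its two equations has one. The next theorem says exactly when this expectation is right.

**Theorem 6.** *Let $p$ be a margin with unbounded support and finite variance.*

*i) If $H_X$ halves, then every margin $q$ that satisfies (3) for some $a,c>0$ is linked with $p$.*

*ii) If $H_X$ does not halve, then for every $\varepsilon\in(0,1)$ there is a margin $q$, with the same mean and variance as $p$ and with $(1-\varepsilon)p\le q\le(1+\varepsilon)p$, such that (3) holds for $a=c=1-\varepsilon$ but only $(0,0)$ is attainable.*

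*Proof.* *i)* We have $H_X(t)=tL_X(t)+2\int_t^\infty L_X(s)\,ds$, and likewise for $Y$. Hence (3) gives
$$a^2H_X(t/a)\le H_Y(t)\le c^{-2}H_X(ct),\qquad t>0.$$
So $\mathbb V[Y]<\infty$, and the claim follows from Lemma 4 and Corollary 2.

*ii)* Fix three support points of $p$, and let $N$ exceed them. Put $q(k)=(1+\varepsilon)p(k)$ for $k>N$, and $q(k)=p(k)$ for all $k\le N$ other than the three points. At these points, choose $q$ so that its moments of orders 0, 1 and 2 equal those of $p$.

The three adjustments solve a fixed Vandermonde system whose right-hand side tends to zero as $N\to\infty$. For large $N$ we therefore have $(1-\varepsilon)p\le q\le(1+\varepsilon)p$. With $a=1-\varepsilon$, this gives $q\ge ap$ and $p\ge aq$. Hence $\ell_Y(t)\ge a\ell_X(t)\ge a\ell_X(t/a)$, and symmetrically, which is (3).

For $t\ge N$ we have $H_Y(t)=(1+\varepsilon)H_X(t)$. If $p$ and $q$ were linked, Corollary 2 would give $(1+\varepsilon)H_X(t)\le H_X(t/C)$ for large $t$. By iteration $H_X$ would halve, which is a contradiction. Remark 1 excludes all other non-zero slopes. ∎

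**Example 4** (Light tails). Put $n_0=-1$ and $n_j=j!$ for $j\ge1$, and let
$$p(k)=Z^{-1}e^{-n_j^2}\qquad\text{for }n_{j-1}<k\le n_j,$$
where $Z$ is the normalizing constant. This pmf is positive and non-increasing on $\mathbb N_0$, and $p(k)\le Z^{-1}e^{-k^2}$. For every fixed $D\ge1$, we have $Dn_{j-1}=o(n_j)$, and therefore
$$H_X(Dn_{j-1})\sim\frac{n_j^3e^{-n_j^2}}{3Z}\qquad\text{as }j\to\infty.$$
The right-hand side does not depend on $D$, so $H_X$ does not halve. Theorem 6 now gives result *iii)* of the Introduction.

## 6 Conclusion

We have described all the pairs of count margins with finite means that admit a positively dependent solution to the bivariate linear conditional expectation model. The model accommodates far more margins than the known parametric solutions do. Its limit is a comparison of tails, which for some margins is strictly stronger than the convex order in both directions.

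For spatial models with finite, non-singular covariance, Corollary 3 means that margins cannot be fitted freely site by site, since interacting sites must have margins in the same class.

Two questions are not settled here. The attainable slopes are determined only up to a factor, and in dimension three or more we have only a necessary condition on the margins.

## Appendix A: Proofs

### A.1 Proof of Lemma 3

For $z<\Lambda$, define
$$\Phi(z)=\int_z^\Lambda u,\qquad A=\Phi^2,\qquad\alpha=2u\Phi,\qquad B(z)=\int_0^zA^{-2},\qquad\beta=\frac1A-\alpha B.$$
The function $A$ is positive and Lipschitz, and tends to zero at $\Lambda$. We have $A'=-\alpha$ almost everywhere, and $\alpha$ is non-increasing. Therefore
$$\alpha(z)B(z)\le\int_0^z\alpha A^{-2}=\frac1{A(z)}-\frac1{A(0)}, \tag{8}$$
so that $0\le\beta\le1/A$. Set
$$G_u(z,z')=\beta(\min(z,z'))\,\alpha(\max(z,z')).$$
This kernel is symmetric and non-negative. Since $(AB)'=\beta$ almost everywhere,
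$$\int_0^\Lambda G_u(z,z')\,dz'=\alpha(z)A(z)B(z)+\beta(z)A(z)=1.$$

Now let $W(z)=\int_z^\Lambda w\le\Phi(z)$. From $\beta\le1/A$ and the monotonicity of $\alpha$, we get $G_u(z,z')\le\alpha(z)/A(z\wedge z')$. The equality in (8) and Fubini's theorem then give
$$\begin{aligned}\int_0^\Lambda G_u(z,z')w(z')\,dz'&\le\alpha(z)\left[\frac{W(0)}{A(0)}+\int_0^z\frac{\alpha W}{A^2}\right]\le\alpha(z)\left[\frac1{\Phi(0)}+2\int_0^z\frac u{\Phi^2}\right]\\&=\alpha(z)\left[\frac2{\Phi(z)}-\frac1{\Phi(0)}\right]\le4u(z).\qquad ∎\end{aligned}$$

### A.2 Proof of Theorem 2

Throughout, $x$ and $y$ range over the supports of $p$ and $q$. Every expectation involves only one margin.

**Step 1: change of variables.** At $t=-m_Y$, condition (3) reads $\mathbb E[(a\xi+m_Y)_+]\le m_Y=\mathbb E[a\xi+m_Y]$. Hence $a\xi+m_Y\ge0$ almost surely. Since $p(0)>0$, we get $a':=am_X/m_Y\le1$. Likewise, $c':=cm_Y/m_X\le1$. Put
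$$U(x)=1+\frac x{m_X},\qquad V(y)=1+\frac y{m_Y},\qquad f=2+a'(U-2),\qquad g=2+c'(V-2).$$
These four functions are increasing, are at least 1, and have mean 2. Moreover,
$$a'U\le f\le a'U+2,\qquad c'V\le g\le c'V+2. \tag{9}$$

Inequality (5) with $\mu=2m_X$ says that
$$\mathbb E[(2m_X+c\eta)(\eta\wedge t)]\le\mathbb E[(2m_X+\xi)((a\xi)\wedge t)].$$
Divide by $m_Xm_Y$, add 4 to both sides, and put $s=2+t/m_Y$. Together with the symmetric statement, this gives
$$\mathbb E[g\,(V\wedge s)]\le\mathbb E[U\,(f\wedge s)],\qquad\mathbb E[f\,(U\wedge s)]\le\mathbb E[V\,(g\wedge s)],\qquad\forall s>0. \tag{10}$$
Letting $s\to\infty$ shows that $\mathbb E[Uf]=\mathbb E[Vg]$. Call this common value $\Lambda\in(0,\infty]$.

**Step 2: two integral inequalities.** Cut $(0,\Lambda)$ into consecutive intervals $I_x$ of lengths $U(x)f(x)p(x)$, in increasing order of $x$. Cut it in the same way into intervals $J_y$ of lengths $V(y)g(y)q(y)$. Define
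$$u=\frac1{U(x)}\ \text{ and }\ \tilde u=\frac1{f(x)}\ \text{ on }I_x,\qquad v=\frac1{V(y)}\ \text{ on }J_y.$$
These functions are non-increasing, take values in $(0,1]$, and have integral 2.

The first inequality in (10), with $s=1/r$, is equivalent to $\int_0^\Lambda v\wedge r\le\int_0^\Lambda\tilde u\wedge r$. Fix $z$ and take $r=v(z)$. Then
$$rz+\int_z^\Lambda v=\int_0^\Lambda v\wedge r\le\int_0^\Lambda\tilde u\wedge r\le rz+\int_z^\Lambda\tilde u.$$
By (9), $\tilde u\le u/a'$. Using symmetry for the second inequality below, we obtain
$$\int_z^\Lambda a'v\le\int_z^\Lambda u,\qquad\int_z^\Lambda c'u\le\int_z^\Lambda v,\qquad\forall z. \tag{11}$$

**Step 3: an array with the right weighted sums.** With the kernels of Lemma 3, put
$$T(z,z')=\int_0^\Lambda G_u(z,s)G_v(s,z')\,ds.$$
It integrates to 1 in each variable. Lemma 3 gives $G_vv\le4v$ and $G_uu\le4u$. By (11), it also gives $G_uv\le4u/a'$ and $G_vu\le4v/c'$. Since both kernels are symmetric and $u,v\le1$,
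$$\int T(z,z')v(z')\,dz'\le1\wedge\frac{16u(z)}{a'},\qquad\int T(z,z')u(z)\,dz\le1\wedge\frac{16v(z')}{c'}. \tag{12}$$

Define
$$\pi(x,y)=\int_{I_x}\int_{J_y}u(z)T(z,z')v(z')\,dz'\,dz\ \ge0.$$
By construction,
$$\sum_yV(y)\pi(x,y)=f(x)p(x),\qquad\sum_xU(x)\pi(x,y)=g(y)q(y). \tag{13}$$
By (12) and (9),
$$\sum_y\pi(x,y)\le f(x)p(x)\left(1\wedge\frac{16}{a'U(x)}\right)\le18\,p(x).$$
Likewise, $\sum_x\pi(x,y)\le18\,q(y)$.

**Step 4: correction of the margins.** Write
$$\sum_y\pi(x,y)=(1+R(x))p(x),\qquad\sum_x\pi(x,y)=(1+S(y))q(y),$$
so that $R$ and $S$ take values in $[-1,17]$. Both have mean $\kappa:=\sum_{x,y}\pi(x,y)-1$.

Summing the two identities in (13) over the remaining variable gives $\mathbb E[VS]=\mathbb E[UR]=0$. As $U=2+\xi/m_X$, we get $2\kappa=-\mathbb E[\xi R]/m_X$. The range of $R$ gives $|\mathbb E[\xi R]|\le18L_X(0)$, and hence $|\kappa|\le9\delta_X$.

Let
$$\varphi(x)=1-\frac2{\delta_X}\left[\mathbf 1_{x>m_X}-\mathbb P(X>m_X)\right].$$
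Then $\mathbb E[\varphi]=1$ and $\mathbb E[U\varphi]=0$. Since $\mathbb P(X>m_X)\le1-\delta_X$, we also have $|\varphi|\le2/\delta_X$. Define $\psi(y)$ in the same way from $q$, and put
$$\tilde\pi(x,y)=\pi(x,y)-p(x)q(y)\left[R(x)\psi(y)+\varphi(x)S(y)-\kappa\varphi(x)\psi(y)\right].$$

The row sums of $\tilde\pi$ are $p\,[1+R-R-\kappa\varphi+\kappa\varphi]=p$. In the same way, its column sums are $q$. It still satisfies (13), because $\mathbb E[V\psi]$, $\mathbb E[VS]$, $\mathbb E[U\varphi]$ and $\mathbb E[UR]$ all vanish. The bracket is at most
$$\frac{34}{\delta_Y}+\frac{34}{\delta_X}+\frac{36}{\delta_Y}\le\frac{104}\delta$$
in absolute value, so $\tilde\pi(x,y)\ge-104\,p(x)q(y)/\delta$.

**Step 5: positivity.** Let $P(x,y)=(1-\lambda)p(x)q(y)+\lambda\tilde\pi(x,y)$. For $0<\lambda\le\delta/105$, and since $\delta<1$,
$$P(x,y)\ge\left(1-\lambda-\frac{104\lambda}\delta\right)p(x)q(y)>0.$$
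Thus $P$ is a joint pmf with margins $p,q$. By (13), under $P$,
$$\mathbb E[V(Y)\mid X]=2(1-\lambda)+\lambda f(X)=2+\lambda a\xi/m_Y.$$
This says that $\mathbb E[\eta\mid X]=\lambda a\xi$. Symmetrically, $\mathbb E[\xi\mid Y]=\lambda c\eta$. ∎

### A.3 Proof of Theorem 4

**Necessity.** For $t\ge2m_X/c$,
$$c\,[K_Y(t)-K_Y(t/2)]\ge\frac{ct}2\,h_Y(t)\ge m_XL_Y(t).$$
The first inequality in (4) therefore gives $cK_Y(t/2)\le aK_X(t/a)$. Symmetrically, $aK_X(t/2)\le cK_Y(t/c)$ for large $t$. Hence (7) holds with $C=\max(1,2/a,2/c)$.

**Sufficiency.** Choose $t_0>0$ such that
$$K_Y(t)\le\theta K_X(Ct),\qquad\theta K_X(t)\le K_Y(Ct),\qquad\forall t\ge t_0. \tag{14}$$
For such $t$, the monotonicity of $h_X$ and $h_Y$ gives
$$\theta Ct\,h_X(2Ct)\le\theta[K_X(2Ct)-K_X(Ct)]\le K_Y(2C^2t)-K_Y(t)\le2C^2t\,h_Y(t).$$
By Fubini's theorem, $L_X(t)=\int_1^\infty h_X(st)s^{-2}\,ds$ for $t>0$, and likewise for $Y$. Hence
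$$\theta L_X(2Ct)\le2C\,L_Y(t),\qquad\forall t\ge t_0. \tag{15}$$

Fix $t_1\in(0,t_0]$ with $L_Y(t_1)>0$, which is possible because $Y$ is non-degenerate. Let $a=\theta c$. We check the conditions of Lemma 2 for all sufficiently small $c>0$.

- **The range $t\le0$.** The conditions $2cm_Y\le m_X$ and $2am_X\le q(0)m_Y$ hold for small $c$.
- **The range $0<t<t_1$.** The left-hand sides of *i)* and *ii)* are at most $2aL_X(0)$ and $cK_Y(t_1)$, while $L_Y(t)\ge L_Y(t_1)>0$. So both conditions hold for small $c$.
- **The range $t\ge t_1$.** Take $a\le t_1/(2Ct_0)$ and $c\le1/(4C)$, and put $t'=tt_0/t_1$. Then $t'\ge\max(t,t_0)$ and $t/a\ge2Ct'$. By (15), $2aL_X(t/a)\le4Cc\,L_Y(t')\le L_Y(t)$, which is *i)*. By (14), $cK_Y(t)\le cK_Y(t')\le aK_X(t/a)$, which implies *ii)*.

Thus the first inequalities in (3) and (4) hold for all small $c$. Condition (14) is unchanged when the margins are exchanged and $\theta$ is replaced by $1/\theta$, so the second inequalities hold for all small $c$ as well. Theorem 2 completes the proof, including the statement about positivity. ∎

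### A.4 Proof of Theorem 5

For $t>0$,
$$L_X(t)=t\int_1^\infty\bar F(st)\,ds,\qquad H_X(t)=t^2\int_1^\infty(2s-1)\bar F(st)\,ds, \tag{16}$$
and likewise for $Y$. The hypothesis gives $\bar F(t)=O(t^{-2-\log2/\log D})$, so $\mathbb V[X]<\infty$. By (16), the functions $\bar F$, $L_X$ and $H_X$ all halve.

If $\bar F\simeq\bar G$, then (16) gives $C^{-2}H_X(Ct)\le H_Y(t)\le C^2H_X(t/C)$ for large $t$. Hence $\mathbb V[Y]<\infty$, and the margins are linked by Lemma 4 and Corollary 2.

Conversely, suppose that they are linked. Then (3) gives $aL_X(t/a)\le L_Y(t)\le L_X(ct)/c$. By Lemma 4, $L_X\simeq L_Y$ and $L_Y$ halves. Let $D'$ be a halving constant for both functions. For large $t$,
$$t\bar F(2t)\le L_X(t)\le2[L_X(t)-L_X(D't)]\le2D't\,\bar F(t),$$
and the same holds for $\bar G$ and $L_Y$. Combining these bounds with $L_X\simeq L_Y$ gives $C^{-1}\bar F(Ct)\le\bar G(t)\le C\bar F(t/C)$ for some $C$ and all large $t$. Lemma 4 yields $\bar F\simeq\bar G$. ∎

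### A.5 Proof of the bounds in Example 2

Here $m_X=m_Y=1$, $\mathbb V[X]=1+1/r$ and $\mathbb V[Y]=2$. The slopes that correspond to correlation $\rho$ satisfy $a\mathbb V[X]=c\mathbb V[Y]$, and both lie in $[\rho/\sqrt2,\sqrt2\rho]$.

**Upper bound.** As $t\to\infty$, we have $t^{-1}\log L_X(t)\to-\log(r+1)$ and $t^{-1}\log L_Y(t)\to-\log2$. The second inequality in (3) therefore forces $c\le\log2/\log(r+1)$.

**Lower bound.** The NB pmf satisfies
$$p(0)\ge\frac1e,\qquad p(2)\ge\frac18,\qquad\frac{p(k+1)}{p(k)}=\frac{k+r}{(k+1)(r+1)}\in\left[\frac1{r+1},\frac12\right]\quad(k\ge1).$$
The pmf $q(k)=2^{-k-1}$ satisfies the same bounds. Hence, for either margin and all $t>0$,
$$\frac1{16}(r+1)^{-2t}\le L(t)\le H(t)\le\sum_{j>t}j^22^{-j}\le C_02^{-t/2},$$
where $C_0$ is an absolute constant. For the first inequality, use the atom at 2 if $t\le1/2$, and the atom at $\lceil t\rceil+2$ otherwise.

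Also, $cK_Y(t)-aK_X(t/a)\le aH_X(t/a)$. So conditions *i)* and *ii)* of Lemma 2 hold for $t>0$ as soon as
$$2aC_02^{-t/(2a)}\le\frac1{16}(r+1)^{-2t},\qquad\forall t>0.$$
This inequality, the remaining conditions of Lemma 2, and their symmetric versions all hold when $\rho\log(r+1)$ is a sufficiently small absolute constant. Since $\delta\ge1/e$, Corollary 1 gives the lower bound. ∎
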